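\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Groups of optimal deformations]
{Groups of deformations for which registration is an optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the groups of deformations of a convex domain of $\R^d$ for which the quadratic distance between a random vector and its deformed copy equals the Wasserstein distance between their laws. We first show that a smooth one-parameter group of this kind is, near every orbit not contained in a hyperplane, the diagonal translation in an Egorov system of orthogonal coordinates. For smooth actions of connected Lie groups, we obtain local normal forms at generic points, with no further condition if $d\le3$, and under an invariance condition on the affine hulls of the orbits if $d\ge4$. We also determine the Lie algebras which occur. We then prove, with no differentiability assumption, that a transitive group of homeomorphisms of this kind acts coordinate by coordinate in a fixed orthonormal basis. Lastly, a Wiener-Hopf equation provides one-parameter examples on every $\R^d$ which are not products and have an orbit lying in no hyperplane.
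\end{abstract}

\maketitle

\section{INTRODUCTION}

Samples which measure the same phenomenon often differ by a deformation. Gene expression levels are distorted from one array to another \cite{Bolstad}, and lifetimes are stretched from one cohort to another. The same individuals are rarely observed before and after the deformation. One therefore tries to remove it by aligning the distributions, and the Wasserstein distance $W_2$ has become a standard criterion for this purpose \cite{dBGLL}.

On the real line, this choice has an exact justification. Fraysse, Lescornel and Loubes \cite{FLL} consider the model $X=\varphi_\theta(\varepsilon)$, with increasing maps $\varphi_t$, and estimate $\theta$ by a Robbins-Monro algorithm. They observe that their criterion satisfies
\begin{equation}\label{identity}
\E\big[|\varphi_t^{-1}(X)-\varepsilon|^2\big]
=W_2^2\big(\mathrm{Law}(\varphi_t^{-1}(X)),\mathrm{Law}(\varepsilon)\big).
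\end{equation}
In other words, the optimal transport between the laws is the very deformation which acted on the individuals.

For random vectors, \eqref{identity} requires $\varphi_t^{-1}\circ\varphi_\theta$ to be the gradient of a convex function. This property is far from being stable under composition, see \cite{AG}. The multivariate literature thus takes it as an assumption, under the names of admissible deformations \cite{BLL} and compatible measures \cite{PZ}. Conditions of this type give explicit barycenters, and they are also used in variational inference \cite{JCP} and causal inference \cite{TGR}. The usual examples are built from coordinatewise increasing maps \cite{CRT}, radial maps and commuting positive matrices. Our aim is to find out which groups of deformations satisfy \eqref{identity}. We call them optimal groups.

The first part of the paper deals with parametric models, that is, smooth actions of connected Lie groups. It turns out that the usual list misses a large class. Near an orbit which lies in no hyperplane, an optimal one-parameter group is the translation $u\mapsto u+(t,\dots,t)$ in curvilinear coordinates such that
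\begin{equation}\label{metric}
|dx|^2=\sum_{i=1}^d\frac{\partial\Phi}{\partial u_i}\,du_i^2
\end{equation}
for some function $\Phi$. Under a condition on the affine hulls of the orbits, every parametric optimal group is assembled, near a generic point, from such translations and from deformations of single variables. For $d\le3$ we remove this condition, and only one further local form appears.

The coordinates \eqref{metric} are those of Egorov. It is classical that they are the orthogonal systems with a one-parameter group of Combescure transformations, that is, of maps preserving the coordinate directions \cite{Darboux}. They also arise in integrable systems \cite{Tsarev} and Frobenius manifolds \cite{Dubrovin}. The role of commuting Hessians in optimal transport is well known too \cite{Otto,LS,PZ}. However, for $d\ge3$ the common eigenvectors of commuting Hessians need not be tangent to any coordinate system, see \cite{JK}. Our main task is to prove that the coordinates exist.

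The second part concerns nonparametric models. We prove that an optimal group of homeomorphisms which can send any point to any other acts coordinatewise in a fixed orthonormal basis. Hence the only transitive models satisfying \eqref{identity} are those which deform the margins and keep the copula. No regularity is assumed. The difficulty is that the element sending one given point to another need not be differentiable there. To our knowledge, neither this theorem nor the parametric classification was known.

Section 2 sets out the model. The parametric results are stated in Section 3 and the nonparametric one in Section 4. Section 5 constructs examples on the whole space. Sections 6 and 7 contain the proofs.

\section{DESCRIPTION OF THE MODEL AND THE CRITERION}

Let $\Omega$ be a nonempty convex open subset of $\R^d$ and let $G$ be a group of homeomorphisms of $\Omega$. The model is $X=g(\varepsilon)$, where $\varepsilon$ takes its values in $\Omega$ and $g\in G$ is unknown. We suppose that all the deformed copies of $\varepsilon$ are square integrable. For $h\in G$, the registration criterion satisfies
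\begin{equation}\label{criterion}
M(h)=\E\big[|h^{-1}(X)-\varepsilon|^2\big]\ge
W_2^2\big(\mathrm{Law}(h^{-1}(X)),\mathrm{Law}(\varepsilon)\big).
\end{equation}

Two maps $f,h$ from the same set to $\R^d$ are called \emph{compatible} if, for every finite cycle $x_1,\dots,x_n,x_{n+1}=x_1$,
\begin{equation}\label{compat}
\sum_{i=1}^n\sca{h(x_i)}{f(x_i)-f(x_{i+1})}\ge0 .
\end{equation}
A map is \emph{optimal} if it is compatible with the identity, and $G$ is \emph{optimal} if all its elements are. Recall that a coupling of two laws with finite second moments realizes $W_2$ if and only if its support is cyclically monotone \cite[Theorem 5.10]{Villani}. Therefore, if $G$ is optimal, equality always holds in \eqref{criterion}. Conversely, if equality holds for all $h$, for a single law of $\varepsilon$ which charges every open subset of $\Omega$, then $G$ is optimal. By Rockafellar's theorem, a $C^1$ diffeomorphism of $\Omega$ is optimal if and only if its Jacobian matrix is everywhere symmetric and positive definite.

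Compatibility is a symmetric relation. It is preserved by positive linear combinations in each argument, addition of constants, a common change of variable and pointwise limits. Moreover,
\begin{equation}\label{symm}
Df^{T}Dh\ \text{ is symmetric wherever compatible maps $f,h$ are both differentiable.}
\end{equation}
Indeed, the linear maps $Df$ and $Dh$ are compatible by rescaling. Fine subdivisions of a loop, run in both directions in \eqref{compat}, then give $\oint\sca{Df^TDh\,z}{dz}=0$.

\section{CLASSIFICATION OF THE PARAMETRIC MODELS}

Smooth means $C^\infty$. An \emph{Egorov chart} is a diffeomorphism $\Psi$ between open subsets of $\R^m$ such that
\begin{equation}\label{egorov}
\partial_i\Psi=H_ie_i,\qquad H_i>0,\qquad \sca{e_i}{e_j}=\delta_{ij},\qquad
\partial_j(H_i^2)=\partial_i(H_j^2).
\end{equation}
This is \eqref{metric} in local form. Its \emph{unit field} is the image by $\Psi$ of the constant field $\one=(1,\dots,1)$. We say that an orbit is \emph{full} if it is contained in no affine hyperplane. We start with the case of a real parameter.

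\begin{thm}\label{thflow}
Let $(\varphi_t)_{t\in\R}$ be a smooth one-parameter group of diffeomorphisms of $\Omega$. If it is optimal, then every full orbit lies in the image of an Egorov chart $\Psi$, whose domain is invariant under the translations by $t\one$, and such that
\begin{equation}\label{translation}
\varphi_t(\Psi(u))=\Psi(u+t\one)\qquad\text{for all } u \text{ and } t.
\end{equation}
Conversely, if the images of such charts cover a dense subset of $\Omega$, then $(\varphi_t)$ is optimal.
\end{thm}

We turn to several parameters, under the following hypothesis.
\begin{equation}\label{a1}\tag{A1}
G\text{ is a connected Lie group acting smoothly on $\Omega$ by optimal maps.}
\end{equation}
Each element $\xi$ of the Lie algebra $\fg$ defines a \emph{generator} $\xi(x)=\frac{d}{dt}\exp(t\xi)(x)|_{t=0}$. Denote by
$$N(x)=\Span\{g(x)-x:\ g\in G\}$$
the direction of the affine hull of the orbit of $x$. Since $G$ is connected, $N(x)$ is also spanned by the vectors $Dg(x)\xi(x)$. Our second hypothesis, at a point $x$, is
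\begin{equation}\label{a2}\tag{A2}
Dg(x)N(x)\subset N(x)\quad\text{for all }g\in G.
\end{equation}
It holds if the orbit is full. It also holds if the orbit is open in its affine hull, as for radial maps, since the $\xi(x)$ then fill $N(x)$. In particular it always holds if $d\le2$.

A \emph{tubular chart} is a system of local coordinates $(p,y)$ of the form
$$x=p+\sum_{\alpha=1}^m y_\alpha n_\alpha(p).$$
Here $p$ ranges over a submanifold $\Sigma$ of codimension $m$, with $0\le m\le d$, and the $n_\alpha$ are orthonormal normal fields whose derivatives along $\Sigma$ are tangent to $\Sigma$. Cartesian coordinates correspond to the case where $\Sigma$ is a point, and polar coordinates to the case of a sphere.

We say that the action is \emph{elementary} near a point if there are a tubular chart around it, a splitting of $y$ into blocks $y^1,\dots,y^s$, and the unit field $\eta^a$ of an Egorov chart on each block of size at least two, such that every generator has the form
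\begin{equation}\label{normalform}
\xi(x)=\sum_{\alpha=1}^m\bar\xi_\alpha(y)n_\alpha(p),\qquad
\bar\xi(y)=\big(\xi^1(y^1),\dots,\xi^s(y^s)\big),
\end{equation}
where $\xi^a$ is a constant multiple of $\eta^a$ on each block of size at least two. Thus such a block carries only one real parameter.

\begin{thm}\label{thlie}
Assume \eqref{a1}, and assume \eqref{a2} at every point of an open set $O\subset\Omega$. Then the action is elementary near every point of a dense open subset of $O$.
\end{thm}

In small dimension, we can dispense with \eqref{a2}.

\begin{thm}\label{ththree}
Assume \eqref{a1} and $d\le3$. Near every point of a dense open subset of $\Omega$, either the action is elementary, or $d=3$ and all the generators are constant multiples of a field $\nabla f$ with
\begin{equation}\label{HJ}
|\nabla f(x)|^2=2af(x)+b|x|^2+2\sca{c}{x}+c_0
\end{equation}
for some constants $a,b,c_0\in\R$ and $c\in\R^d$.
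\end{thm}

Nothing can be removed from these normal forms, in the following sense.

\begin{prop}\label{propconv}
Let a connected Lie group act smoothly on $\Omega$. Suppose that near a point $x_0$ the action has one of the two forms of Theorem \ref{ththree}, the dimension being arbitrary. Then $Dg(x)$ is symmetric positive definite for $(g,x)$ near $(\id,x_0)$. If moreover the action is real analytic, then it is optimal on $\Omega$.
\end{prop}

Our last parametric result requires neither \eqref{a2} nor a bound on $d$.

\begin{thm}\label{thalg}
A finite-dimensional real Lie algebra is the Lie algebra of a group which acts faithfully and satisfies \eqref{a1}, in some dimension $d$, if and only if it embeds in $\mathfrak{sl}_2(\R)^n$ for some $n$.
\end{thm}

For instance, no smooth change of variables makes the rigid motions of the plane, its affine group or the Heisenberg group optimal. The proofs of these five results are given in Section 6.

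\begin{rem}
The algorithm of \cite{FLL} needs the sign condition $(t-\theta)M'(t)>0$ for $t\ne\theta$. It is automatic for a smooth optimal one-parameter group with generator $\xi$, provided that $\varepsilon$ has compact support in $\Omega$ and $\xi(\varepsilon)$ is not almost surely zero. Indeed,
$$\frac{d}{ds}|\varphi_s(x)-x|^2=2\int_0^s\sca{\xi(\varphi_r(x))}{D\varphi_{s-r}(\varphi_r(x))\,\xi(\varphi_r(x))}\,dr,$$
and the integrand is positive when $\xi(x)\neq0$.
\end{rem}

\section{CLASSIFICATION OF THE TRANSITIVE MODELS}

In this section, $G$ is any group of homeomorphisms. It may be infinite-dimensional or disconnected, and its elements may be singular with respect to the Lebesgue measure.

\begin{thm}\label{thtrans}
Let $G$ be an optimal group of homeomorphisms of $\Omega$, and let $U$ be a convex open set contained in a single orbit. Then there is an orthonormal basis of $\R^d$ in which every $g\in G$ is given on $U$ by
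\begin{equation}\label{coordinatewise}
g(x_1,\dots,x_d)=\big(g_1(x_1),\dots,g_d(x_d)\big),
\end{equation}
with continuous increasing functions $g_i$. If $G$ is transitive, this holds on all of $\Omega$.
\end{thm}

The proof is given in Section 7. Conversely, the maps \eqref{coordinatewise} are optimal. Hence, up to a rotation, there is exactly one maximal transitive optimal group on $\R^d$, namely $\mathrm{Homeo}_+(\R)^d$. In a transitive model where equality holds in \eqref{criterion} for a law with full support, all the deformed laws share a copula in a fixed basis. Their registration then reduces to $d$ univariate alignments of quantiles.

\section{EXAMPLES}

We now show that Egorov blocks of any size occur in groups acting on the whole space. The construction adapts Zakharov's dressing method \cite{Zakharov}, and rests on the factorization used in linear prediction.

Let $\kappa$ be a smooth compactly supported function from $\R$ to the real $d\times d$ matrices, such that
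\begin{equation}\label{kernel}
\kappa(-s)^T=\kappa(s),\qquad\int_\R\kappa=0,\qquad
\|\kappa\|:=\sum_{i,l}\int_\R|\kappa_{il}|\le\frac1{10}.
\end{equation}
For $u\in\R^d$, put $\kappa^u_{il}(s)=\kappa_{il}(s-u_i+u_l)$. By contraction, the Wiener-Hopf equation
\begin{equation}\label{WH}
p(u,s)+\kappa^u(s)+\int_0^\infty p(u,t)\,\kappa^u(s-t)\,dt=0,\qquad s\ge0,
\end{equation}
has a unique integrable solution, whose norm on $[0,\infty)$ is at most $1/9$. Denote by $e_i(u)$ the $i$th row of $I+\int_0^\infty p(u,s)\,ds$. For a smooth bounded $h:\R\to\R^d$, let
\begin{equation}\label{defH}
H_i^h(u)=h_i(u_i)+\sum_l\int_0^\infty p_{il}(u,s)\,h_l(u_l+s)\,ds .
\end{equation}

\begin{thm}\label{thex}
Assume \eqref{kernel}. For every smooth $h:\R\to[1,3]^d$, the equations $\Psi_h(0)=0$ and $\partial_i\Psi_h=H_i^he_i$ define an Egorov chart from $\R^d$ onto $\R^d$. The maps
$$\varphi_t(x)=\Psi_h\big(\Psi_h^{-1}(x)+t\one\big)$$
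form an optimal group, and all the maps $\Psi_h\circ\Psi_{h'}^{-1}$ are optimal. For every $d\ge2$, one can choose $\kappa$ and $h$ so that $(\varphi_t)$ has a full orbit and is not a product of flows on two proper orthogonal subspaces.
\end{thm}

The proof is given in Section 7.

\begin{rem}
For fixed $\kappa$, the chart $\Psi_h$ is linear in $h$. We thus obtain a convex family of pairwise compatible deformations, indexed by $d$ functions of one variable. As in \cite{BLL}, Wasserstein barycenters in the corresponding model are computed by averaging these functions. The fixed-copula model is the case $\kappa=0$.
\end{rem}

Our second example is explicit. Let $q$ be a convex homogeneous polynomial of degree four. Then $y\mapsto x=y+\nabla q(y)$ is a diffeomorphism of $\R^d$. It conjugates the dilations to the group
$$\varphi_t\big(y+\nabla q(y)\big)=e^ty+e^{3t}\nabla q(y).$$
This group is optimal, since $D\varphi_t=(e^tI+e^{3t}D^2q)(I+D^2q)^{-1}$. Its orbits are planar, and for $d=2$ Theorem \ref{thflow} applies wherever $y$ and $\nabla q(y)$ are independent.

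For $d\ge3$, the same example shows that \eqref{a2} cannot be dropped from Theorem \ref{thlie}. Take $y^0=(1,2,\dots,d)$, a linear form $\ell$ with nonzero coefficients and $\ell(y^0)=0$, and
$$q(y)=\sum_i y_i^4+\delta|y|^4+\epsilon\, y_1\ell(y)^3,\qquad 0<\epsilon\ll\delta\ll1.$$
The matrix $D^2q(y^0)$ does not depend on $\epsilon$. It has simple eigenvalues, and eigenvectors $v_i$ close to the canonical basis. The number $D^3q(y^0)(v_1,v_2,v_3)$ is a nonconstant affine function of $\epsilon$, so we may assume that it is nonzero. The generator is $\xi=3x-2y$. Near this point, $D\xi$ has simple eigenvalues, $\xi$ is a cyclic vector of $D\xi$, and $\sca{(\partial_{v_1}D\xi)v_2}{v_3}\ne0$. In a form \eqref{normalform}, the span of the $n_\alpha$ contains $\xi$ and is stable under $D\xi$, so that $m=d$. Then $D\xi$ would be diagonal in an orthogonal coordinate system, which forces $\sca{(\partial_{v_1}D\xi)v_2}{v_3}=0$ by \eqref{rotation} below.

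\section{PROOFS OF THE PARAMETRIC RESULTS}

\subsection{The common eigenspaces}
In this subsection and the next, we only assume that a connected Lie group $G$ acts smoothly on an open subset $\Omega$ of a Euclidean space, with symmetric positive definite Jacobian matrices. Convexity is not used. We write $\partial_u$ for the derivative in the direction $u$.

For $g,h\in G$, the matrix $Dg(x)Dh(x)^{-1}=D(gh^{-1})(h(x))$ is symmetric. Hence the $Dg(x)$ commute, and the algebra $\cA(x)$ which they generate satisfies
\begin{equation}\label{invariance}
\cA(h(x))=\cA(x).
\end{equation}
This algebra contains the $D\xi(x)$. It is spanned by the orthogonal projections $P_1,\dots,P_r$ onto the joint eigenspaces $E_1,\dots,E_r$. The number $r$ is lower semicontinuous in $x$, so it is locally constant on a dense open set $\Omega_0$. Near a point of $\Omega_0$ the $P_i$ are smooth, being the spectral projections of a suitable fixed linear combination of the $Dg$. By \eqref{invariance},
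\begin{equation}\label{parallel}
\partial_\xi P_i=0\qquad\text{for every generator }\xi .
\end{equation}
Write $Dg=\sum_i\lambda_iP_i$. At a given point, $\lambda_1,\dots,\lambda_r$ are distinct positive functions of $g$, all equal to $1$ at the identity.

For $j\ne k$, $v\in E_j$ and $w\in E_k$, set $\Gamma(u;v,w)=\sca{(\partial_uP_j)v}{w}$. If $v$ is extended to a section of $E_j$, this equals $\sca{\partial_uv}{w}$. In particular $\Gamma$ is antisymmetric in $(v,w)$. As $Dg$ is locally a Hessian, the trilinear form $C(u,v,w)=\sca{(\partial_uDg)v}{w}$ is symmetric. Differentiating $Dg\,v=\lambda_jv$, we find that $C(u,v,w)$ equals $(\lambda_j-\lambda_k)\Gamma(u;v,w)$ if $j\ne k$, and $(\partial_u\lambda_j)\sca vw$ if $j=k$.

This has two consequences. First, choosing $g$ with $\lambda_j\ne\lambda_k$, we obtain smooth vectors $b_{jk}\in E_k$ such that
\begin{equation}\label{umbilic}
\Gamma(u;v,w)=\sca uv\sca{b_{jk}}{w}\qquad(u,v\in E_j,\ w\in E_k).
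\end{equation}
Next, if $i,j,k$ are distinct and $(u,v,w)\in E_i\times E_j\times E_k$, then for all $g$,
\begin{equation}\label{codazzi}
(\lambda_j-\lambda_k)\Gamma(u;v,w)=(\lambda_k-\lambda_i)\Gamma(v;w,u)=(\lambda_i-\lambda_j)\Gamma(w;u,v).
\end{equation}
If one of these three values of $\Gamma$ is nonzero, so are the others, and the functions $\lambda_i,\lambda_j,\lambda_k$ on $G$ are linearly dependent.

\subsection{Existence of the coordinates}
The following lemma is the heart of the classification.

\begin{lem}\label{lemhol}
If $x\in\Omega_0$ has a full orbit, then $\Gamma$ vanishes at $x$ on $E_i\times E_j\times E_k$ whenever $i,j,k$ are distinct.
\end{lem}

\begin{proof}
The point $x$ is fixed and we work with functions on $G$. An element $\zeta\in\fg$ acts on them by $\zeta F(g)=\frac d{dt}F(g\exp t\zeta)|_{t=0}$, and linear forms on $\fg$ are seen as left-invariant differential forms. Let $F_v(g)=\sca{g(x)}v$ and $\ell_v(\zeta)=\sca{\zeta(x)}v$. For $v\in E_i$, we have
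\begin{equation}\label{closed}
dF_v=\lambda_i\ell_v,\qquad\text{hence}\qquad d\ell_v=-d\log\lambda_i\wedge\ell_v .
\end{equation}
Equivalently, for all $\zeta,\eta\in\fg$,
\begin{equation}\label{bracket}
(\zeta\lambda_i)\,\ell_v(\eta)-(\eta\lambda_i)\,\ell_v(\zeta)=\lambda_i\,\ell_v([\zeta,\eta]).
\end{equation}
These identities do not use fullness. Fullness means that $dF_v\ne0$ for all $v\neq0$. In particular $\ell_v\ne0$ for every nonzero $v\in E_i$.

Suppose that $\Gamma$ is nonzero on $E_1\times E_2\times E_3$. Let $W=\Span(\lambda_1,\lambda_2)$ and $L=\{k:\lambda_k\in W\}$. Then $3\in L$ by \eqref{codazzi}. The function $\sigma=\lambda_2/\lambda_1-1$ is not constant, and
$$\lambda_k=\lambda_1(1+c_k\sigma)\qquad(k\in L)$$
with distinct constants $c_k$.

\smallskip
\emph{Claim. If $v_k\in E_k$ for $k\in L$, and the forms $m_k=\ell_{v_k}$ have sum zero, then $d\sigma\wedge m_k=0$ on $G$ for every $k\in L$.}

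\smallskip
It is enough to find one nonzero $m\in\fg^*$ with $d\sigma\wedge m=0$ on $G$. Indeed, summing the second identity in \eqref{closed} gives
$$d\sigma\wedge\sum_{k\in L}\frac{c_k}{1+c_k\sigma}\,m_k=0 .$$
On the set where $d\sigma\ne0$, we may replace $d\sigma$ by $m$, and $\sigma$ takes an interval of values. The functions $c_k/(1+c_ks)$, $k\ne1$, are linearly independent on any interval. So $m\wedge m_k=0$ for $k\neq1$, and then also for $k=1$, which gives the claim.

Let $S=\{k:v_k\ne0\}$, which we may assume nonempty. If two forms $m_j,m_k$ with distinct $j,k\in S$ are proportional, then \eqref{closed} gives $d\log(\lambda_j/\lambda_k)\wedge m_j=0$, and $m=m_j$ is suitable.

Otherwise $S$ has at least three elements. We take three of them, labelled so that
$$\lambda_i=a\lambda_j+b\lambda_k,\qquad a,b>0 .$$
For $l\in\{i,j,k\}$, choose $\eta_l\in\fg$ with $m_l(\eta_l)=1$, and let $\nu_l=\eta_l\lambda_l$. By \eqref{bracket},
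\begin{equation}\label{rankone}
\zeta\lambda_l\in m_l(\zeta)\,\nu_l+\R\lambda_l\qquad(\zeta\in\fg).
\end{equation}
Apply an element of $\ker m_k\setminus\ker m_j$ to $\lambda_i=a\lambda_j+b\lambda_k$. This shows that $\nu_j\in W+\R\nu_i$. Now let $\zeta\in\ker m_i$. By \eqref{rankone}, $\zeta\lambda_i=\mu\lambda_i$ for a real number $\mu$, and
$$\zeta\nu_i=\mu\nu_i+[\zeta,\eta_i]\lambda_i\in\Span(\lambda_i,\nu_i),\qquad
\zeta\lambda_j\in\Span(\lambda_i,\nu_i,\lambda_j).$$
Thus $\zeta$ is triangular on $\Span(\lambda_i,\nu_i,\lambda_j)$, with real eigenvalues. Since $\lambda_i(g\exp t\zeta)=e^{\mu t}\lambda_i(g)$, the function $t\mapsto(\lambda_j/\lambda_i)(g\exp t\zeta)$ is a finite sum of polynomials times real exponentials. It lies between $0$ and $1/a$ for all real $t$, because the eigenvalues of the Jacobian matrices are positive. Hence it is constant. Therefore $\zeta\sigma=0$ for all $\zeta\in\ker m_i$, and $m=m_i$ is suitable. The claim is proved.

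\smallskip
Choose $v\in E_1$ and $w\in E_2$ such that the linear form $\Gamma(\cdot\,;v,w)$ is nonzero on $E_3$. By \eqref{codazzi}, it vanishes on $E_k$ for $k\notin L$. It is thus the scalar product with a vector $\sum_{k\in L}v_k$, where $v_3\ne0$. By \eqref{parallel}, it vanishes at every $\zeta(x)$. The claim gives $d\sigma\wedge\ell_{v_3}=0$.

Permuting the indices, we obtain nonzero vectors $w_l\in E_l$, $l=1,2,3$, with $d\sigma\wedge\ell_{w_l}=0$. These three forms are proportional, and we rescale the $w_l$ to make them equal. A nontrivial relation $\sum_la_l\lambda_l=0$ then gives $dF_{z}=0$ for $z=\sum_la_lw_l\ne0$. This contradicts fullness.
\end{proof}

\begin{lem}\label{lemchart}
Let $E_1,\dots,E_m$ be smooth orthogonal line fields on an open subset of $\R^m$, such that $\Gamma$ vanishes on $E_i\times E_j\times E_k$ for distinct $i,j,k$. Let $\eta$ be a vector field such that $P_i\eta\ne0$, $\partial_\eta P_i=0$ and $P_iD\eta=D\eta\,P_i$ for all $i$. Then, locally, the $P_i\eta$ are the coordinate fields of an Egorov chart with unit field $\eta$.
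\end{lem}

\begin{proof}
Let $\eta_i=P_i\eta$. The assumption on $\Gamma$ gives $[\eta_j,\eta_k]\in E_j\oplus E_k$. Moreover,
$$\sum_j[\eta_j,\eta_k]=[\eta,\eta_k]=P_kD\eta\,\eta-D\eta\,P_k\eta=0 .$$
Projecting onto $E_j$ for $j\ne k$, we get $P_j[\eta_j,\eta_k]=0$. Exchanging $j$ and $k$ gives $[\eta_j,\eta_k]=0$. Hence the $\eta_i$ are the coordinate fields of an orthogonal chart $\Psi$. Since $D\eta$ is symmetric, $\eta=\nabla\Phi$ locally. Then $\partial_i(\Phi\circ\Psi)=\sca\eta{\eta_i}=H_i^2$, which implies \eqref{egorov}.
\end{proof}

\subsection{Proof of Theorem \ref{thflow}}
Suppose that the group is optimal, with generator $\xi$, and that $x$ has a full orbit. The vectors $D\varphi_t(x)\xi(x)=\sum_i\lambda_i(t)P_i\xi(x)$ span $\R^d$. Hence $r=d$, $x\in\Omega_0$ and all the $P_i\xi(x)$ are nonzero. Fullness is an open condition, so Lemmas \ref{lemhol} and \ref{lemchart} give an Egorov chart $\Psi$ around $x$ with unit field $\xi$.

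As $\Omega$ is convex, $\xi=\nabla\Phi$ on $\Omega$. Let $S$ be a small piece of the level set $\{\Phi\circ\Psi=\Phi(x)\}$, which is transverse to $\one$. We define $\Psi$ on $S+\R\one$ by $\Psi(s+t\one)=\varphi_t(\Psi(s))$. This agrees with the local chart near $S$ and satisfies \eqref{translation}. It is injective, because $\Phi$ increases strictly along nonconstant orbits. The vectors $\partial_i\Psi(s+t\one)=\lambda_i(t)\partial_i\Psi(s)$ are nonzero and orthogonal, and their sum is $\xi$. So $\partial_i(\Phi\circ\Psi)=|\partial_i\Psi|^2$ everywhere, and $\Psi$ is an Egorov chart.

For the converse, recall the classical formulas for an orthogonal chart. With $\beta_{ij}=\partial_iH_j/H_i$, they read
\begin{equation}\label{rotation}
\partial_je_i=\beta_{ij}e_j\quad(j\ne i),\qquad\partial_ie_i=-\sum_{j\ne i}\beta_{ji}e_j .
\end{equation}
The last condition in \eqref{egorov} says that $\beta_{ij}=\beta_{ji}$. By \eqref{rotation}, it is equivalent to $\sum_j\partial_je_i=0$ for all $i$. Hence $e_i(u+t\one)=e_i(u)$, and \eqref{translation} gives
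\begin{equation}\label{jacobian}
D\varphi_t(\Psi(u))=\sum_i\frac{H_i(u+t\one)}{H_i(u)}\,e_i(u)e_i(u)^T .
\end{equation}
This matrix is symmetric positive definite. By density and invertibility, so is $D\varphi_t$ on all of $\Omega$. \qed

\subsection{Proof of Theorem \ref{thlie}}
The set of points near which the action is elementary is open. We have to show that it is dense in $O$.

\smallskip
\emph{Step 1: full orbits.} We work under the assumptions of Section 6.1 and suppose that all orbits are full. On $\Omega_0$, we combine \eqref{parallel}, \eqref{umbilic} and Lemma \ref{lemhol}. For every generator $\xi$, and for $v\in E_j$, $w\in E_k$ with $j\neq k$, we get
$$0=\Gamma(\xi;v,w)=\sca\xi v\sca{b_{jk}}w-\sca\xi w\sca{b_{kj}}v .$$
With $w=b_{jk}$, this gives $|b_{jk}|^2P_j\xi=\sca\xi{b_{jk}}\,b_{kj}$. By fullness, the vectors $P_j\xi$ fill $E_j$. So, if $b_{jk}\ne0$, then $b_{kj}\ne0$, both $E_j$ and $E_k$ are lines, and $P_j\xi$ vanishes if and only if $P_k\xi$ does.

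Join $j$ and $k$ when $b_{jk}\ne0$. This graph is locally constant on a dense open set, to which we restrict ourselves. If $j$ and $k$ are not joined, then $\Gamma(\cdot\,;v,w)=0$ for $v\in E_j$ and $w\in E_k$. Hence the sum $V$ of the $E_j$ over a connected component is a constant subspace. Each $D\xi$ preserves these subspaces, so $\xi$ is locally a product of fields on them. If the component has a single vertex, $D\xi$ is scalar on $V$, and we split $V$ further into orthogonal lines.

Consider a component with at least two vertices. Its $E_j$ are lines, and by Lemma \ref{lemhol} they do not vary in the directions of $V^\perp$. Choose a generator whose part $\eta$ in $V$ is nonzero at the point under consideration. All the $P_j\eta$ in this component are then nonzero nearby. By Lemma \ref{lemchart}, $\eta$ is the unit field of an Egorov chart of $V$. The part in $V$ of any other generator is $c\eta$ for some function $c$. The matrices $D\eta$ and
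\begin{equation}\label{multiple}
D(c\eta)=c\,D\eta+\eta\,(\nabla c)^T
\end{equation}
are both diagonal in the frame of the $E_j$. Since $\dim V\ge2$ and all the components of $\eta$ are nonzero, $\nabla c=0$. The action is therefore elementary, with $m=d$.

\smallskip
\emph{Step 2: the general case.} Both $N$ and $\cA$ are constant along orbits, so we may suppose that $O$ is invariant. The dimension $m$ of $N$ is locally constant on a dense invariant open subset of $O$, to which we restrict ourselves. There, $N$ is spanned by the gradient fields $Z_g=g-\id$. By \eqref{a2} and symmetry, $\cA$ preserves $N$ and $N^\perp$. Hence
$$\partial_vZ_g\in N\quad(v\in N),\qquad\partial_wZ_g\in N^\perp\quad(w\in N^\perp).$$
By the first relation, $N$ is integrable and its leaves are open subsets of affine subspaces. Since the $Z_g$ are gradients, $N^\perp$ is integrable too. Let $\Sigma$ be a small piece of its leaf through a point $x_0$. By the second relation, the scalar products of the $Z_g$ are constant on $\Sigma$. Suitable constant combinations of the $Z_g$ thus form an orthonormal normal frame $(n_\alpha)$ whose derivatives are tangent to $\Sigma$.

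In the resulting tubular chart, the sets where $p$ is constant are tangent to $N$, and those where $y$ is constant are tangent to $N^\perp$. A generator $\xi$ takes its values in $N$, and $D\xi$ preserves $N^\perp$. So $\sca\xi{n_\alpha}$ depends only on $y$, which is the first formula in \eqref{normalform}.

The field $\bar\xi$ is the restriction of $\xi$ to the maximal leaf of $N$ through $x_0$. This leaf is a $G$-invariant open subset of $x_0+N(x_0)$. On it, $G$ acts with symmetric positive definite Jacobian matrices, and all the orbits are full. Step 1 applies to the leaf. After a constant rotation of the frame $(n_\alpha)$, it gives the rest of \eqref{normalform} near each point of a dense set of values of $y$. \qed

\subsection{Proof of Theorem \ref{ththree}}
On the dense open set where $\dim N$ is locally constant, the failure of \eqref{a2} is an open condition. By Theorem \ref{thlie}, we only have to consider an open set where \eqref{a2} fails. There, $d=3$, $\dim N=2$ and the orbits are curves.

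Let $\eta=\nabla f$ be a generator which does not vanish near a given point, and let $\mathcal L(x)$ be the linear span of the $Dg(x)$. Then $N=\mathcal L\eta$. The space $\cA\eta$ is stable under $\cA$ and contains $N$, which is not stable. Hence $\cA\eta=\R^3$. It follows that $r=3$, that all the $P_i\eta$ are nonzero, and that $\dim\mathcal L=2$. By \eqref{multiple}, every generator is locally a constant multiple of $\eta$.

On an open set where $D\eta$ is scalar, $\eta$ is coordinatewise and the action is elementary. Where $D\eta$ is not scalar, $\mathcal L=\Span(I,D\eta)$. As $\mathcal L$ generates $\cA$, the matrix $D\eta$ has three distinct eigenvalues $\mu_i$, with eigenvectors $v_i$. The second derivative of $D\exp(t\eta)$ at $t=0$ belongs to $\mathcal L$. So there are smooth functions $a,b$ with
$$D^2\big(|\nabla f|^2/2\big)=a\,D^2f+b\,I .$$
The symmetry of the third derivatives gives $\mu_j\,\partial_{v_i}a+\partial_{v_i}b=0$ for both indices $j\ne i$. Hence $a$ and $b$ are constant, and two integrations give \eqref{HJ}. \qed

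\subsection{Proof of Proposition \ref{propconv}}
In the elementary case, an element $g$ close to the identity acts by $(p,y)\mapsto(p,\bar g(y))$. By \eqref{jacobian}, $D\bar g$ is symmetric, so $\bar g-\id=\nabla\psi$ locally. In a tubular chart, $\nabla y_\alpha=n_\alpha$. Hence $g-\id=\nabla(\psi\circ y)$.

Under \eqref{HJ}, the trajectories of $\nabla f$ solve $\ddot x=a\dot x+bx+c$. For small $t$, the flow is then a linear combination of $x$, $\nabla f(x)$ and $c$, with coefficients depending only on $t$. It is again a gradient.

In both cases, $Dg(x)$ is symmetric near $(\id,x_0)$. For an analytic action, this extends to the connected set $G\times\Omega$. The eigenvalues never vanish and equal $1$ at the identity, so they are positive. \qed

\subsection{Proof of Theorem \ref{thalg}}
For $x\in\Omega_0$ and $v\in E_i(x)$, identity \eqref{bracket} shows that $\ker\ell_v$ is a subalgebra of $\fg$ of codimension at most one. By faithfulness, these subalgebras have zero intersection. We use the following classical theorem, see \cite{Hofmann}. If a finite-dimensional real Lie algebra has a subalgebra of codimension one, its quotient by the largest ideal contained in that subalgebra is $\R$, the affine algebra of the line, or $\mathfrak{sl}_2(\R)$. All three embed in $\mathfrak{sl}_2(\R)$. Finitely many of the ideals so obtained have zero intersection, and $\fg$ embeds in $\mathfrak{sl}_2(\R)^n$.

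Conversely, the universal cover of $PSL_2(\R)$ acts faithfully by increasing diffeomorphisms on $\R$, the universal cover of the projective line. Its $n$th power acts coordinatewise on $\R^n$. Every connected Lie subgroup of this power satisfies \eqref{a1}. \qed

\section{PROOFS OF THE NONPARAMETRIC RESULTS}

\subsection{A commutation lemma}
For $C^1$ diffeomorphisms, Theorem \ref{thtrans} would follow from \eqref{invariance}. The next lemma replaces this identity. It assumes no relation between the sizes of $k$ and $k'$. The proof uses Minty's parametrization of monotone graphs \cite{Minty}, with two independent scales.

\begin{lem}\label{lemcomm}
Let $k,f,k',f'$ be continuous maps from a neighbourhood of $x\in\R^d$ to $\R^d$, vanishing at $x$, with $k$ and $k'$ injective. Assume that each of $k,f$ is compatible with each of $k',f'$. Assume also that, at $x$,
$$f=Bk+o(|k|),\qquad f'=B'k'+o(|k'|),$$
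where $B$ and $B'$ are symmetric matrices. Then $BB'=B'B$.
\end{lem}

\begin{proof}
We work on a closed ball $K$ centered at $x$. For $r,\rho>0$, let $z=k/r+k'/\rho$. By \eqref{compat} with two points,
$$|z(y)-z(y')|^2\ge r^{-2}|k(y)-k(y')|^2+\rho^{-2}|k'(y)-k'(y')|^2 .$$
So $z$ is injective, and $|z|>2$ on $\partial K$ when $r,\rho$ are small. By invariance of domain, $z(K)$ contains the closed ball $\Delta$ of radius $2$ centered at $0$. Let $y_{r,\rho}:\Delta\to K$ be the inverse of $z$, and set
$$J_{r,\rho}=r^{-1}k\circ y_{r,\rho},\qquad\text{so that}\qquad\id-J_{r,\rho}=\rho^{-1}k'\circ y_{r,\rho}.$$
The map $J_{r,\rho}$ is $1$-Lipschitz and vanishes at $0$. By compactness and injectivity, it depends continuously on $(r,\rho)$. Since $|k\circ y_{r,\rho}|\le2r$ and $|k'\circ y_{r,\rho}|\le2\rho$, the map $y_{r,\rho}$ tends uniformly to $x$ as $\min(r,\rho)\to0$. Consequently,
$$J_{r,\rho}\to0\ \text{ as $\rho\to0$ with $r$ fixed},\qquad
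J_{r,\rho}\to\id\ \text{ as $r\to0$ with $\rho$ fixed}.$$

Suppose that $Q=BB'-B'B$ is nonzero. Let $(w_i)$ be an orthonormal basis of its range $V$, and let $\tau(J)=\sum_i\sca{J(w_i)}{w_i}$. We have $\tau(0)=0$ and $\tau(\id)\ge1$. By the intermediate value theorem, there are $r_n,\rho_n\to0$ with $\tau(J_{r_n,\rho_n})=1/2$. Along a subsequence, $J_{r_n,\rho_n}$ converges uniformly to a Lipschitz map $J$, with
\begin{equation}\label{half}
J(0)=0,\qquad\tau(J)=1/2 .
\end{equation}
The maps $r_n^{-1}f\circ y_{r_n,\rho_n}$ and $\rho_n^{-1}f'\circ y_{r_n,\rho_n}$ converge to $BJ$ and $B'(\id-J)$. Hence each of $J$, $BJ$ is compatible with each of $\id-J$, $B'(\id-J)$.

Let $A=DJ$, which exists almost everywhere, and apply \eqref{symm} to these four pairs. First, $A^T(I-A)$ is symmetric, so $A$ is symmetric. Next, $AB(I-A)$ and $AB'(I-A)$ are symmetric, so $A$ commutes with $B$ and $B'$. Finally, $ABB'(I-A)$ is symmetric, which gives
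\begin{equation}\label{idempotent}
A(I-A)Q=0 .
\end{equation}

Consider the distributions $C(u,v,w)=\partial_u\sca{Av}w$ on the interior of $\Delta$. They are symmetric in $u,v,w$. As $B$ and $B'$ commute with $A$, each of them can be moved from any argument of $C$ to any other. Therefore
$$C(u,BB'v,w)=C(Bu,v,B'w)=C(u,B'Bv,w).$$
This means that $AQ$ is almost everywhere constant. Since $A$ commutes with $Q$, its restriction to $V$ is a constant endomorphism $A_0$ of $V$. By \eqref{idempotent}, $A_0$ is a projection. For $w\in V$, the function $\sca Jw$ has the constant gradient $A_0w$. Hence $\tau(J)$ is the trace of $A_0$, which is an integer. This contradicts \eqref{half}.
\end{proof}

\subsection{Proof of Theorem \ref{thtrans}}
Any two elements $g,h$ of $G$ are compatible, because $hg^{-1}$ is optimal. The same then holds for sums of elements of $G$.

For $g\in G$, the map $k_g=\id+g$ satisfies $|k_g(x)-k_g(y)|\ge|x-y|$. So $k_g(U)$ is open, and $T_g=k_g^{-1}$ is Lipschitz on it. Since $T_g$ is compatible with the identity, $DT_g$ is symmetric wherever it exists.

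Let $B=DT_g(k_g(x))$ and $B'=DT_h(k_h(x'))$ be two such derivatives, with $g,h\in G$ and $x,x'\in U$. Choose $a\in G$ with $a(x)=x'$. After subtraction of their values at $x$, the four maps
$$k=\id+g,\qquad f=\id,\qquad k'=a+h\circ a,\qquad f'=a$$
satisfy the assumptions of Lemma \ref{lemcomm}. Hence $B$ and $B'$ commute. All these derivatives, for all $g$ and all points, are therefore diagonal in one orthonormal basis.

A Lipschitz map whose derivative is almost everywhere diagonal acts coordinatewise on every cube of its domain. As $T_g$ is injective, its inverse $k_g$ is locally coordinatewise, and so is $g$. Thus the $i$th component of $g$ is locally constant on the slices $U\cap\{x_i=c\}$. These slices are convex, which gives \eqref{coordinatewise}. The $g_i$ are increasing because $g$ is monotone and injective. \qed

\subsection{Proof of Theorem \ref{thex}}
The solution of \eqref{WH} is a smooth function of $u$ with values in $L^1$, and it is invariant under $u\mapsto u+t\one$. We use \eqref{WH} to extend it to all real $s$. It is then smooth in $(u,s)$, with all its derivatives integrable in $s$.

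We first check that the $e_i$ are orthonormal. Consider the matrix-valued measures
$$m=I\delta_0+p(u,s)1_{\{s\ge0\}}ds,\qquad S=I\delta_0+\kappa^u(s)ds,$$
and let $\widetilde m(ds)=m(-ds)^T$. By \eqref{WH}, $m*S$ is carried by $(-\infty,0]$, and so is $m*S*\widetilde m$. Since $\widetilde S=S$, the latter measure is invariant under the same involution. It is thus equal to its atom $I\delta_0$. Taking total masses and using $\int\kappa=0$, we obtain $\sca{e_i}{e_j}=\delta_{ij}$.

Next, let $R_{il}(u,s)=p_{il}(u,s-u_l)$. Equation \eqref{WH} becomes
$$R_{il}(u,s)+\kappa_{il}(s-u_i)+\sum_n\int_{u_n}^\infty R_{in}(u,t)\,\kappa_{nl}(s-t)\,dt=0 .$$
For $j\ne i$, set $\beta_{ij}=-R_{ij}(u,u_j)$ and differentiate with respect to $u_j$. The row $(\partial_jR_{il})_l$ solves the same equation as the row $(\beta_{ij}R_{jl})_l$. By uniqueness, they coincide. Since $H_i^h=h_i(u_i)+\sum_l\int_{u_l}^\infty R_{il}h_l$, it follows that
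$$\partial_jH_i^h=\beta_{ij}H_j^h\qquad(j\ne i).$$
Constant functions $h$ give $\partial_je_i=\beta_{ij}e_j$. Together with orthonormality, this yields both formulas in \eqref{rotation}. As $\sum_j\partial_je_i=0$, we get $\beta_{ij}=\beta_{ji}$.

Consequently, $\partial_j(H_i^he_i)=\beta_{ij}(H_j^he_i+H_i^he_j)$ is symmetric in $i$ and $j$, so that $\Psi_h$ exists. The quantity $\partial_j\big((H_i^h)^2\big)=2\beta_{ij}H_i^hH_j^h$ is symmetric as well. If $1\le h_l\le3$, then $H_i^h\ge2/3$ by \eqref{defH}, and $(D\Psi_h)^{-1}$ is bounded. By Hadamard's global inversion theorem, $\Psi_h$ is a diffeomorphism of $\R^d$. It is thus an Egorov chart, and $(\varphi_t)$ is optimal by Theorem \ref{thflow}. The map $\Psi_h\circ\Psi_{h'}^{-1}$ is optimal because its Jacobian matrix is $\sum_i(H_i^h/H_i^{h'})e_ie_i^T$.

For the last assertion, take $h_l(s)=2+\cos(ls)$. If the orbit of $0$ lay in a hyperplane, we would have $\sum_jc_jH_j^h(t\one)=0$ for all $t$, with $c\ne0$. The coefficient of $e^{\mathrm ilt}$ would give
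$$c_l+\sum_jc_j\int_0^\infty p_{jl}(0,s)e^{\mathrm ils}\,ds=0\qquad(1\le l\le d).$$
Then $\max_l|c_l|\le\max_l|c_l|/9$, which is absurd. So this orbit is full.

Finally, take $\kappa=\epsilon\kappa^0$, where $\kappa^0$ satisfies \eqref{kernel} and $\kappa^0_{ij}(0)\ne0$ for all $i\ne j$. By \eqref{WH}, $\beta_{ij}(0)=\epsilon\kappa_{ij}^0(0)+O(\epsilon^2)$ is nonzero for small $\epsilon>0$. Suppose that the flow is a product on $V\oplus V^\perp$. Near $0$ the orbits are full, so the joint eigenspaces of the $D\varphi_t$ are the lines $\R e_i$. Hence $V$ is spanned by some of the $e_i(u)$, with the same indices for all $u$ near $0$. If $e_i\in V$, then $\beta_{ij}e_j=\partial_je_i\in V$ for every $j\ne i$. Therefore $V=\{0\}$ or $V=\R^d$. \qed

\end{document}
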